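# Small networks memorize with every Lipschitz non-polynomial activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the memorization power of a neural network depends on its activation function. Networks with $O(\sqrt N)$ hidden nodes are known to fit $N$ arbitrary data points for a few specific activations, and $N$ generic points for locally analytic ones. We prove that, for **every** locally Lipschitz non-polynomial activation, a 3-layer network with hidden widths $d_1,d_2$ fits **every** set of $N$ distinct points with labels in $\mathbb R^{d_y}$ once $d_1\lfloor d_2/(d_y+1)\rfloor\ge N$. The constant does not depend on the activation and is asymptotically within a factor $1+1/d_y$ of optimal. For piecewise smooth activations we remove this factor. Lipschitz continuity cannot be relaxed to Hölder continuity: for each $\alpha<1$ there is an $\alpha$-Hölder sigmoidal activation that needs $\Omega(N^{1-\alpha})$ first-layer nodes at every depth. We also treat deep narrow networks, and 2-layer networks on data in general position.

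## 1 Introduction

Universal approximation has a complete description: a continuous activation gives universal approximators exactly when it is not a polynomial (Leshno et al., 1993). Under the same condition, $N$ hidden nodes interpolate any $N$ data points (Pinkus, 1999).

A second hidden layer can do much better. Yun, Sra and Jadbabaie (2019) proved that $\Theta(\sqrt N)$ hidden nodes are necessary and sufficient for 3-layer ReLU and hard-tanh networks. Their construction depends on the exact shape of these activations. This paper asks which activations enjoy the same saving, in the following worst-case sense.

**Definition 1.1.** A network $f_{\boldsymbol\theta}$ **memorizes $N$ points** if, for all distinct $x_1,\dots,x_N\in\mathbb R^{d_x}$ and all $y_1,\dots,y_N\in\mathbb R^{d_y}$, some $\boldsymbol\theta$ satisfies $f_{\boldsymbol\theta}(x_i)=y_i$ for every $i$. Its **memorization capacity** is the largest such $N$ when $d_y=1$.

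### 1.1 Summary of contributions

**1. Finite sample expressivity for general activations** (Section 3).

- Theorem 3.1, our main result, shows that $d_1\lfloor d_2/(d_y+1)\rfloor\ge N$ suffices for every locally Lipschitz non-polynomial activation. Among locally Lipschitz activations, the 3-layer capacity is therefore $\Theta(d_1d_2)$ if and only if the activation is not a polynomial.
- Theorem 3.2 sharpens the capacity to $(1+o(1))d_1d_2$ when the activation is also piecewise smooth.
- Theorem 3.4 shows that the characterization fails for every Hölder exponent below one. Universal approximation does not imply memorization by small networks.
- Proposition 3.5 extends the main result to deep narrow networks.

**2. Data in general position** (Section 4).

- Corollary 4.1 shows that one hidden layer of width $(d_y+1)\lceil N/d_x\rceil$ suffices, for the same class of activations.

### 1.2 Related work

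**Specific activations.** Huang (2003) showed that sigmoid networks with $O(\sqrt N)$ nodes fit $N$ points to arbitrary accuracy. Theorem 3.1 of Yun et al. (2019) gives exact fitting if $4\lfloor d_1/4\rfloor\lfloor d_2/(4d_y)\rfloor\ge N$ for ReLU-like activations, and if $4\lfloor d_1/2\rfloor\lfloor d_2/(2d_y)\rfloor\ge N$ for hard-tanh. Shen et al. (2019) give another ReLU construction with the same leading constant.

**Classes of activations.** The closest result is due to Madden (2024). If the activation is real analytic and non-polynomial near some point, then $d_2\ge2\lceil N/(d_1-1)\rceil$ suffices for scalar labels on *generic* inputs. This leaves out an exceptional set of inputs, as well as all piecewise polynomial activations. Madden and Thrampoulidis (2024) prove a 2-layer analogue.

We borrow from this literature the strategy of finding a full-rank Jacobian and then subtracting a copy of the network; see also Elisseeff and Paugam-Moisy (1996), Bubeck et al. (2020) and Zhang et al. (2021). Our contribution is to obtain full rank on every dataset, with neither power series nor a formula for the activation.

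**Separated inputs.** With finitely many labels and well-separated inputs, deep ReLU networks need only $o(N)$ parameters (Park et al., 2021; Vardi et al., 2022; Yang and Yang, 2026). Definition 1.1 allows no such saving, by Proposition 3.3.

## 2 Problem setting and notation

Write $[n]=\{1,\dots,n\}$. An $L$-layer fully-connected network (FNN) with activation $\sigma$ computes
$$a^0=x,\qquad a^l=\sigma(\boldsymbol W^la^{l-1}+\boldsymbol b^l)\ \ (l\in[L-1]),\qquad f_{\boldsymbol\theta}(x)=\boldsymbol W^La^{L-1}+\boldsymbol b^L .$$
Here $\sigma$ acts entrywise, $a^l\in\mathbb R^{d_l}$, and $d_L=d_y$. A 3-layer network thus has two hidden layers.

We call $\sigma$ *piecewise smooth* if it is $C^\infty$ outside a set with no accumulation point in $\mathbb R$. For a finite set $X$, the space of real functions on $X$ is $\mathbb R^X$. Products of functions are pointwise.

## 3 Finite sample expressivity of FNNs

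Our positive results use the following condition.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is locally Lipschitz and is not a polynomial.

### 3.1 Main results

**Theorem 3.1.** *Under Assumption 1, a 3-layer FNN memorizes $N$ points whenever*
$$d_1\left\lfloor \frac{d_2}{d_y+1}\right\rfloor\ge N .$$

In particular, $2\sqrt{N(d_y+1)}+d_y+2$ hidden nodes always suffice. With a little more regularity, $d_y+1$ can be replaced asymptotically by $d_y$.

**Theorem 3.2.** *Suppose $\sigma$ satisfies Assumption 1 and is piecewise smooth. There is a constant $C$, depending only on $\sigma$, such that a 3-layer FNN memorizes $N$ points whenever $d_1>C$ and*
$$(d_1-C)\left(\lfloor d_2/d_y\rfloor-C\right)\ge N .$$

The converse is a standard parameter count (compare Yang et al., 2020; Madden, 2024).

**Proposition 3.3.** *If $\sigma$ is locally Lipschitz and an $L$-layer FNN memorizes $N$ points, then*
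$$Nd_y\le2d_1+\sum_{l=2}^L(d_{l-1}+1)d_l .$$
*If $\sigma$ is a polynomial of degree $r$ and $L=3$, then also $N\le r^2+1$.*

Under Assumption 1, the 3-layer capacity therefore satisfies
$$d_1\lfloor d_2/2\rfloor\ \le\ \text{capacity}\ \le\ d_1d_2+2d_1+2d_2+1 .$$
For piecewise smooth $\sigma$ it equals $d_1d_2+O_\sigma(d_1+d_2)$.

In view of the one-hidden-layer theory, one might expect continuity to be enough in Theorem 3.1. This is false.

**Theorem 3.4.** *For every $\alpha\in(0,1)$ there are a constant $c>0$ and a nondecreasing $\alpha$-Hölder activation, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with the following property. Every FNN with this activation, of any depth $L\ge2$, that memorizes $N\ge2$ points has $d_1\ge cN^{1-\alpha}$.*

**Proof ideas.** Theorem 3.1 rests on a dichotomy. If $\sigma$ is a polynomial on no interval, the first layer can put the data in general position. Otherwise, a discrete intermediate value lemma produces features with triangular supports. In both cases we choose second-layer nodes one at a time and gain $d_1$ independent directions from each. The independence is proved by differentiating in the sense of distributions (Appendix B).

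For Theorem 3.2 we find a full-rank point at which the output is already zero, so no copy has to be subtracted (Appendix C). Theorem 3.4 uses a Cantor function, which takes few distinct values along any arithmetic progression (Appendix D).

### 3.2 Discussion

**Comparison with earlier bounds.** The table lists the leading term of the sufficient value of $d_1d_2$. For fixed $d_y$ and growing widths, $(1-o(1))Nd_y$ is necessary in the worst case.

| Result | Activation | Inputs | $d_1d_2$ |
|---|---|---|---|
| Yun et al. (2019) | ReLU-like | distinct | $4Nd_y$ |
| Yun et al. (2019) | hard-tanh | distinct | $Nd_y$ |
| Madden (2024) | analytic and non-polynomial near a point | generic | $2Nd_y$ |
| Theorem 3.1 | locally Lipschitz, non-polynomial | distinct | $N(d_y+1)$ |
| Theorem 3.2 | the same, and piecewise smooth | distinct | $Nd_y$ |

We do not improve the hard-tanh bound, whose leading constant was already optimal.

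**Scope.** Theorems 3.1 and 3.2 both cover ReLU, GELU, tanh and sine. They also cover squared ReLU and hard-swish, which fall under none of the earlier rows. Theorem 3.1 further allows activations that are smooth on no interval, and those that are piecewise linear off a Cantor set. These are existence results, and we do not bound the size of the weights.

**The role of regularity.** For $\alpha<1/2$, Theorem 3.4 rules out memorization with $O(\sqrt N)$ nodes at any depth. For every $\alpha<1$, it rules out a sufficient condition of the form $d_1d_2\ge CN$ with $d_1,d_2\ge C$. Letting $\alpha\to0$ shows that the exponent in the classical bound of $N$ nodes cannot be lowered over the class of continuous non-polynomial activations.

### 3.3 Extension to deeper and narrower networks

**Proposition 3.5.** *Under Assumption 1, consider an $L$-layer FNN whose hidden layers all have width $d\ge d_y+2$. Put $p=d-d_y-1$ and $R=\lfloor(L-1)/2\rfloor$. The network memorizes $N$ points if $p\lfloor Rp/(d_y+1)\rfloor\ge N$.*

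The proof is in Appendix E. Together with Proposition 3.3, it gives capacity $\Theta(d^2L)$ for all $d\ge4$ and $L\ge3$, with constants independent of the activation.

## 4 Regression under the general position assumption

Points in $\mathbb R^{d_x}$ are in *general position* if any $d_x+1$ or fewer of them are affinely independent. For such data, the first layer of our construction can be dropped.

**Corollary 4.1.** *Under Assumption 1, a 2-layer FNN with $d_1\ge(d_y+1)\lceil N/d_x\rceil$ fits arbitrary labels in $\mathbb R^{d_y}$ on any $N$ points in general position.*

For scalar labels this is $2\lceil N/d_x\rceil$ nodes. Bubeck et al. (2020) use $4\lceil N/d_x\rceil$ ReLU nodes. Madden and Thrampoulidis (2024) obtain our count for generic inputs under a local analyticity hypothesis. The proof is in Appendix B.4.

## 5 Conclusion and future work

Among locally Lipschitz activations, memorization with $O(\sqrt N)$ nodes in three layers holds under exactly the condition that governs universal approximation. Below Lipschitz regularity the two properties separate. Two questions remain open: whether the factor $1+1/d_y$ in Theorem 3.1 can be removed without piecewise smoothness, and which continuous activations have capacity $\Omega(d_1d_2)$.

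## Appendix A. Preliminaries

As in Huang (2003) and Yun et al. (2019), project the inputs onto a direction along which they remain distinct. We may then take the data to be a finite set $X\subset\mathbb R$. We may also add data points and leave nodes unused.

The *feature space* of a first layer is the subspace of $\mathbb R^X$ spanned by $1$ and the outputs of its nodes. The input of a second-layer node can be any element of this space.

Let $K$ be compact and $G:K\to\mathbb R^n$ continuous. We say $G$ has a **stable zero** if, for some $\eta>0$, every continuous $\tilde G$ with $\sup_K\|\tilde G-G\|\le\eta$ has a zero. This property survives sufficiently small uniform perturbations. It also survives composition with an invertible linear map of $\mathbb R^n$.

**Lemma A.1.**

*(a) Let $G$ be continuous on a closed ball centered at $u^*$. If $G(u^*)=0$ and $G$ is differentiable at $u^*$ with surjective derivative, then $G$ has a stable zero.*

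*(b) If $G$ has a stable zero and each value of $G$ is a possible output of a given architecture on $X$, then the architecture fits all labels on $X$.*

*Proof.* (a) Let $A$ be a right inverse of the derivative. For small $\delta>0$ we have $\|G(u^*+Az)-z\|\le\delta/2$ whenever $\|z\|\le\delta$. If $\tilde G$ is within $\delta/2$ of $G$, then $z\mapsto z-\tilde G(u^*+Az)$ maps this ball into itself. Brouwer's theorem gives a fixed point, hence a zero of $\tilde G$.

(b) Taking $\tilde G=G-y$ shows that all small label vectors $y$ are attained. Rescaling the output layer gives the rest. ∎

The next device is classical (see Pinkus, 1999).

**Lemma A.2.** *Let $m\ge1$, and let $\sigma$ be $C^\infty$ on an open interval $J$ with $\sigma^{(m)}\not\equiv0$ there. Then some $b\in J$ has $\sigma^{(l)}(b)\ne0$ for all $l\in[m]$. On any bounded set, the span of $1$ and $m$ suitable functions $\sigma(w_jt+b)$ contains arbitrarily accurate approximations of $t,\dots,t^m$. If $\sigma$ is a polynomial of degree $m$ on $J$, the approximations can be made exact.*

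*Proof.* Take a subinterval on which $\sigma^{(m)}$ has no zero. By Rolle's theorem the lower derivatives have finitely many zeros there, so $b$ exists. For $j\in[m]$,
$$\sigma(b+\epsilon jt)-\sigma(b)=\sum_{l=1}^m j^l\,\frac{\sigma^{(l)}(b)}{l!}\,\epsilon^lt^l+O(\epsilon^{m+1}).$$
Inverting the matrix $(j^l)$ gives $t^l+O(\epsilon)$ for each $l$. In the polynomial case, the remainder vanishes for small $\epsilon$. ∎

## Appendix B. Proof of Theorem 3.1

Put $p=d_1$ and $q=\lfloor d_2/(d_y+1)\rfloor$, and assume $|X|=pq$.

Let $\tau=\sigma'$ where the derivative exists, and $\tau=0$ on the remaining null set. Then $\tau$ is Borel and locally bounded, and it is the distributional derivative of $\sigma$. By Assumption 1, none of its distributional derivatives $\tau^{(k)}$, $k\ge0$, is zero.

### B.1 Proof sketch

The proof has one step per layer, and the steps are linked by the following notion.

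**Definition B.1.** A subspace $V\subseteq\mathbb R^X$ is **$q$-adapted** if, for some $m\ge1$ and $n\ge0$, there is a partition $X=B_0\cup\dots\cup B_n$ with $|B_0|=mq$ and $|B_j|=q$ for $j\in[n]$, and $V$ contains functions $1,\psi_1,\dots,\psi_m,\phi_1,\dots,\phi_n$ such that:

- (i) any $m+1$ or fewer of the vectors $v_t=(1,\psi_1(t),\dots,\psi_m(t))$, $t\in X$, are linearly independent;
- (ii) $\phi_j$ vanishes on $B_0\cup\dots\cup B_{j-1}$ and has no zero on $B_j$.

We first build a $q$-adapted feature space from $p$ nodes. Next we find $q$ second-layer nodes whose sum has a Jacobian of rank $|X|$. Finally we subtract one reference copy of these nodes, shared by all output coordinates.

### B.2 Input to layer 1: build an adapted space

We use an intermediate value lemma, proved in Appendix F. The boundary of $O$ may be a Cantor set of positive measure, so one cannot simply slide the points across it one at a time.

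**Lemma B.2.** *Let $O\subset\mathbb R$ be open, nonempty and not dense. Let $Y\subset\mathbb R$ be finite, and let $k$ be an integer with $0\le k\le|Y|$. Then there are $w,b$ such that $wt+b\in O$ for exactly $k$ points $t\in Y$.*

**Lemma B.3.** *Some first layer with $p$ nodes has a $q$-adapted feature space.*

*Proof.* **Case 1: $\sigma$ is a polynomial on no open interval.** We achieve (i) for $m=1,\dots,p$ in turn, and take $n=0$.

Suppose $\psi_1,\dots,\psi_{m-1}$ have been chosen. For each $S\subseteq X$ with $|S|=m+1$, the current vectors $v_t\in\mathbb R^m$, $t\in S$, satisfy exactly one linear relation $(c^S_t)$, up to scale. The function $\psi_m(t)=\sigma(wt+b)$ gives (i) provided that
$$\sum_{t\in S}c_t^S\,\sigma(wt+b)\ne0\qquad\text{for every such }S.$$

Suppose one of these sums vanishes on an open set of pairs $(w,b)$. Applying $\partial_w^l\partial_b^{m-l}$ in the sense of distributions gives, on that set,
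$$\sum_{t\in S}c_t^S\,t^l\,\sigma^{(m)}(wt+b)=0,\qquad l=0,\dots,m.$$
This is an invertible Vandermonde system, so each $c_t^S\sigma^{(m)}(wt+b)$ vanishes there. Then $\sigma$ is a polynomial on an interval, a contradiction.

The finitely many zero sets are thus closed and nowhere dense, and some $(w,b)$ avoids them all.

**Case 2: $\sigma$ equals a polynomial $P$ on an open interval.** Let $r=\deg P$, with $r=0$ for constant $P$.

If $r\ge p$, take $m=p$ and $n=0$, and use Lemma A.2 to make $\psi_l$ close to $t^l$. Property (i) holds for the monomials and is an open condition, so we are done.

If $1\le r<p$, take $m=r$ and use Lemma A.2 to get $\psi_l=t^l$ exactly. If $r=0$, take $m=1$ and $\psi_1(t)=\sigma(b+\epsilon t)$, where $\sigma'(b)\ne0$. For small $\epsilon>0$ this function is injective on $X$. In both situations, (i) holds, we have used $m$ nodes, and the span of $1,\psi_1,\dots,\psi_m$ contains every function $P(wt+b)$.

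Each of the remaining $n=p-m$ nodes can therefore contribute a feature of the form $(\sigma-P)(wt+b)$. The set $O=\{z:\sigma(z)\ne P(z)\}$ is open, nonempty and not dense. For $j=n,n-1,\dots,1$, apply Lemma B.2 with $k=q$ and
$$Y=X\setminus(B_{j+1}\cup\dots\cup B_n).$$
Let $\phi_j(t)=(\sigma-P)(wt+b)$, and let $B_j$ consist of the $q$ points of $Y$ where $\phi_j\ne0$. The $mq$ points left at the end form $B_0$. Then (ii) holds. ∎

### B.3 Layer 1 to 2: make the Jacobian surjective

The next two lemmas, proved in Appendix G, handle $B_0$ and the other blocks respectively.

**Lemma B.4.** *Let $v_t\in\{1\}\times\mathbb R^m$, $t\in U$, be finitely many vectors, any $m+1$ or fewer of which are independent. Let $I\subseteq U$ have size $m$, and suppose $\sum_{t\in I}v_t\ne\sum_{t\in S}v_t$ for every other $S\subseteq U$ of size $m$. If $c_I\ne0$, then*
$$\sum_{S\subseteq U,\ |S|=m}c_S\prod_{t\in S}\tau(\langle\omega,v_t\rangle)\tag{1}$$
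*is nonzero on a set of $\omega\in\mathbb R^{m+1}$ of positive measure.*

**Lemma B.5.** *Let $v_t\in\{1\}\times\mathbb R^m$, $t\in B$, be finitely many distinct vectors. Let $a_t,e_t,c_t$ be real numbers, with every $a_t\ne0$ and some $c_t\ne0$. Then for almost every $\omega\in\mathbb R^{m+1}$,*
$$\sum_{t\in B}c_t\,\tau(\langle\omega,v_t\rangle+e_t+a_t\gamma)$$
*is nonzero on a set of $\gamma\in\mathbb R$ of positive measure.*

**Lemma B.6.** *Let $X$ be any finite set and let $V\subseteq\mathbb R^X$ be $q$-adapted. Then the map*
$$F:V^q\to\mathbb R^X,\qquad F(g_1,\dots,g_q)=\sum_{k=1}^q\sigma(g_k),$$
*is differentiable with surjective derivative at some point $g^*$.*

*Proof.* Let $V_0=\operatorname{span}(1,\psi_1,\dots,\psi_m)$. Choose $\xi$ so that the numbers $\langle\xi,v_t\rangle$ are distinct. In increasing order of these numbers, split $B_0$ into groups $I_1,\dots,I_q$ of size $m$, and put $U_k=I_1\cup\dots\cup I_k$. Among the $m$-subsets $S$ of $U_k$, only $I_k$ maximizes $\langle\xi,\sum_{t\in S}v_t\rangle$. Hence Lemma B.4 applies to $I_k\subseteq U_k$.

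We choose $g_1,\dots,g_q$ successively, with $\sigma$ differentiable at all their values, so that after step $k$:

- (a) some $mk$ functions of the form $\tau(g_l)u$, with $l\le k$ and $u\in V_0$, restrict to a basis of $\mathbb R^{U_k}$;
- (b) for every $j\in[n]$, the restrictions of $\tau(g_1),\dots,\tau(g_k)$ to $B_j$ are linearly independent.

Both statements are vacuous for $k=0$. At step $k$ we look for $g_k$ of the form
$$g(t)=\langle\omega,v_t\rangle+\sum_{j=1}^n\gamma_j\phi_j(t).$$
By (ii), the restriction of $g$ to $B_j$ depends only on $\omega,\gamma_1,\dots,\gamma_j$.

*Securing (a).* By (i), there are $u_1,\dots,u_m\in V_0$ that restrict to a basis of $\mathbb R^{I_k}$. Form a square matrix with rows indexed by $U_k$. Its columns are the $m(k-1)$ functions from the previous step, followed by $\tau(g)u_1,\dots,\tau(g)u_m$.

Laplace expansion along the last $m$ columns puts the determinant in the form (1). Up to sign, $c_{I_k}$ is the product of the previous determinant on $U_{k-1}$ and the determinant of $u_1,\dots,u_m$ on $I_k$. It is therefore nonzero. By Lemma B.4, (a) holds for all $\omega$ in a Borel set $E_0$ of positive measure.

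*Securing (b).* Since $k-1<q$, for each $j\in[n]$ there is a nonzero $c^j\in\mathbb R^{B_j}$ orthogonal to the restrictions of $\tau(g_1),\dots,\tau(g_{k-1})$. Define the Borel sets
$$E_j=\Big\{(\omega,\gamma_1,\dots,\gamma_j)\in E_{j-1}\times\mathbb R:\ \sum_{t\in B_j}c^j_t\,\tau(g(t))\ne0\Big\}.$$
For each fixed $\gamma_1,\dots,\gamma_{j-1}$, apply Lemma B.5 with $a_t=\phi_j(t)$ and $e_t=\sum_{i<j}\gamma_i\phi_i(t)$. It shows that the fiber of $E_j$ over almost every point of $E_{j-1}$ has positive measure. By Fubini's theorem and induction, $E_n$ has positive measure.

Every point of $E_n$ gives (a) and (b). Each $g(t)$ is a nonzero linear function of $(\omega,\gamma)$, so the differentiability requirement excludes only a null set. This completes step $k$.

*Conclusion.* At $g^*=(g_1,\dots,g_q)$, the derivative of $F$ is $(u_k)\mapsto\sum_k\tau(g_k)u_k$. Given a target in $\mathbb R^X$, first match it on $B_0$ using (a). Then, for $j=1,\dots,n$, correct the values on $B_j$ using the functions $\tau(g_k)\phi_j$, $k\in[q]$. By (b) and (ii), these restrict to a basis of $\mathbb R^{B_j}$ and vanish on all earlier blocks. Hence the derivative is surjective. ∎

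### B.4 Layer 2 to output: subtract one shared copy

Take $V$ from Lemma B.3 and $g^*$ from Lemma B.6. For $g^1,\dots,g^{d_y}\in V^q$, set
$$G(g^1,\dots,g^{d_y})=\big(F(g^i)-F(g^*)\big)_{i\in[d_y]}.\tag{2}$$
This is a network output that uses $(d_y+1)q\le d_2$ second-layer nodes. It vanishes at $(g^*,\dots,g^*)$, where its derivative is surjective. Lemma A.1 now proves Theorem 3.1. ∎

*Proof of Corollary 4.1.* Let $q=\lceil N/d_x\rceil$, and enlarge the dataset to $d_xq$ points in general position. The affine functions form a $q$-adapted space with $m=d_x$ and $n=0$. Apply Lemma B.6, formula (2) and Lemma A.1. ∎

## Appendix C. Proof of Theorem 3.2

The first layer below does not depend on the labels. It suffices to fit scalar labels with $\lfloor d_2/d_y\rfloor$ second-layer nodes, and to repeat the second layer for each output coordinate.

We may also work with ideal features, provided the first layer approximates them on $X$ arbitrarily well. To see this, consider a family of outputs with a stable zero, whose weights on the ideal features depend continuously on a compact parameter set. Replacing the features by close approximations is a small uniform perturbation. The stable zero persists, and Lemma A.1(b) applies.

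### C.1 Case 1: some smooth piece is not a polynomial

Here we take $C=1$. Put $p=d_1$ and $q=\lfloor d_2/d_y\rfloor-1$, and assume $|X|=pq+1$. Identify $\mathbb R^X$ with the polynomials of degree at most $pq$.

By Lemma A.2 we may use the ideal features $1,t,\dots,t^p$. We can also choose $b$ in the smooth piece with $a_j=\sigma^{(j)}(b)/j!\ne0$ for all $j\in[q]$.

Choose a nonzero $\mu\in\mathbb R^{q+1}$ with $\sum_k\mu_kk^j=0$ for all $j\in[q]$. Any $q$ columns of this system are independent, so every $\mu_k\ne0$. For $c\in\mathbb R$ and $u_k\in\operatorname{span}(t,\dots,t^p)$, consider the network output
$$G_\epsilon=c+\sum_{k=1}^{q+1}\mu_k\big(\sigma(b+\epsilon u_k)-\sigma(b)\big)=c+\sum_{j=1}^qa_j\epsilon^jS_j+O(\epsilon^{q+1}),$$
where $S_j=\sum_k\mu_ku_k^j$.

Let $D_\epsilon$ be the invertible linear map that fixes the constant coefficient and divides the coefficient of $t^{(j-1)p+l}$ by $a_j\epsilon^j$, for $j\in[q]$ and $l\in[p]$. Since $\deg S_i\le ip$, no $S_i$ with $i<j$ contributes to that coefficient. As $\epsilon\to0$, the map $D_\epsilon G_\epsilon$ therefore converges, uniformly on bounded sets, to the map $\Phi$ with coordinates
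$$\Phi_0=c,\qquad \Phi_{j,l}=\text{the coefficient of }t^{(j-1)p+l}\text{ in }S_j .$$

At $c=0$ and $u_k=kt^p$, we have $\Phi=0$. The derivative of $\Phi_{j,l}$ there, in the direction $\delta u_k=\sum_lw_{kl}t^l$, is
$$j\sum_k\mu_kk^{j-1}w_{kl}.$$
The matrix $(j\mu_kk^{j-1})_{j,k}$ has rank $q$, so the derivative of $\Phi$ is surjective. Thus $\Phi$ has a stable zero. For small $\epsilon$, so does $D_\epsilon G_\epsilon$, and hence so does $G_\epsilon$.

### C.2 Case 2: every piece is a polynomial

Since $\sigma$ is not a polynomial, it equals different polynomials $P$ and $Q$ immediately to the left and right of some point $b$. By continuity,
$$(Q-P)(b+z)=az^s+O(z^{s+1})\qquad\text{with }a\ne0,\ s\ge1 .$$
Writing $z_+=\max(z,0)$, we have, uniformly on bounded sets,
$$\rho_\epsilon(z):=\frac{(\sigma-P)(b+\epsilon z)}{a\epsilon^s}\longrightarrow z_+^s\qquad(\epsilon\downarrow0).$$
Let $r=\max(\deg P,\deg Q)\ge s$. By Lemma A.2, $r$ nodes with a common bounded input reproduce exactly all polynomials of degree at most $r$ in that input.

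Put
$$C=r2^r(2s+1)^{r-1},\qquad p=d_1-r+s,\qquad q=\lfloor d_2/d_y\rfloor-C .$$
Then $p>s$ and $pq\ge N$, so we may assume $|X|=pq$.

**Step 1: spline features.** Split $X$ into $p$ consecutive blocks of size $q$. For $j\in[p-s]$, choose $\beta_j$ strictly between blocks $j$ and $j+1$. Let $\mathcal S$ be the span of the $p+1$ functions
$$1,\ t,\ \dots,\ t^s,\ (t-\beta_1)_+^s,\ \dots,\ (t-\beta_{p-s})_+^s .$$
These are admissible ideal features. We use $r$ nodes for the polynomials and one more for each $\rho_\epsilon(t-\beta_j)$, which is $d_1$ nodes in total.

Let $\Delta(z_1,\dots,z_{p+1})$ be the determinant of these functions evaluated at $z_1,\dots,z_{p+1}$. The theorem of Schoenberg and Whitney (1953) states that $\Delta\ne0$ when
$$z_1<\dots<z_{p+1}\quad\text{and}\quad z_j<\beta_j<z_{j+s+1}\ \text{ for all }j\in[p-s].\tag{3}$$
The region (3) is convex, so $\Delta$ has constant sign on it.

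We use the alternating index sets of Yun et al. (2019). Let $I_k$ contain the $k$-th point from the left of each odd block, and the $k$-th point from the right of each even block. Write $I_k=\{\zeta_1<\dots<\zeta_p\}$. For any real $t\notin I_k$, the sorted list of $I_k\cup\{t\}$ satisfies (3), because
$$z_j\le\zeta_j<\beta_j<\zeta_{j+s}\le z_{j+s+1}.$$
Hence elements of $\mathcal S$ can take arbitrary values on $I_k$. Moreover, $h_k(t)=\pm\Delta(t,\zeta_1,\dots,\zeta_p)$ lies in $\mathcal S$, vanishes exactly on $I_k$, and changes sign at each $\zeta_j$. Choose the sign so that $h_k<0$ to the left of $\zeta_1$. Then
$$h_k<0\text{ on }I_l\ \ (l<k),\qquad h_k=0\text{ on }I_k,\qquad h_k>0\text{ on }I_l\ \ (l>k).$$

**Step 2: a stable zero.** We correct residuals successively, in the spirit of Shen et al. (2019). Let $R_0=-1$ and $R_k=R_{k-1}+(-1)^{k-1}(g_k)_+^s$. We choose $g_k\in\mathcal S$ so that $R_k=0$ on $I_1\cup\dots\cup I_k$, and $(-1)^{k-1}R_k>0$ on the rest of $X$. These conditions hold for $k=0$.

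Given $R_{k-1}$, take $u\in\mathcal S$ with $u=|R_{k-1}|^{1/s}$ on $I_k$, and set $g_k=u+\gamma h_k$. For large $\gamma$, the function $g_k$ is negative on the earlier groups and exceeds $|R_{k-1}|^{1/s}$ on the later ones. This gives the required properties of $R_k$.

So the map $\Phi(g)=-1+\sum_k(-1)^{k-1}(g_k)_+^s$, from $\mathcal S^q$ to $\mathbb R^X$, vanishes at the chosen point. It is differentiable there, because no $g_k$ vanishes on $X$. Its partial derivative in $g_k$ vanishes on $I_l$ for $l<k$ and maps onto $\mathbb R^{I_k}$. The full derivative is therefore surjective. By Lemma A.1, for some small $\epsilon$, now fixed,
$$-1+\sum_k(-1)^{k-1}\rho_\epsilon(g_k)=\sum_{k=1}^q\frac{(-1)^{k-1}}{a\epsilon^s}\,\sigma(b+\epsilon g_k)+\Psi(g)\tag{4}$$
has a stable zero on a compact ball. Here $\Psi(g)$ collects the constant and the terms involving $P$. It depends continuously on $g$. Since $1\in\mathcal S$, it lies in $\mathcal S^{[r]}$, the span of products of $r$ elements of $\mathcal S$.

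**Step 3: realize $\Psi$ with $C$ nodes.** On a compact interval containing $X$, the space $\mathcal S$ has a B-spline basis $M_0,\dots,M_p$ with $M_iM_j=0$ whenever $|i-j|>s$ (de Boor, 1978). For each residue $e$ modulo $2s+1$, let $A_e=\sum_{j\equiv e}M_j$.

If $|i-j|\le s$ and $j\equiv e$, then $M_iM_j=M_iA_e$. Every nonzero product $M_{j_1}\cdots M_{j_r}$ therefore equals $M_{j_1}A_{e_2}\cdots A_{e_r}$ for suitable residues. It follows that the linear map
$$(u_{\mathbf e})\mapsto\sum_{\mathbf e=(e_2,\dots,e_r)}u_{\mathbf e}A_{e_2}\cdots A_{e_r},\qquad u_{\mathbf e}\in\mathcal S,$$
is onto $\mathcal S^{[r]}$. A linear right inverse expresses $\Psi(g)$ as a sum of $(2s+1)^{r-1}$ products, whose factors depend continuously on $g$.

The polarization identity
$$u_1\cdots u_r=\frac1{2^rr!}\sum_{\delta\in\{\pm1\}^r}\delta_1\cdots\delta_r\,(\delta_1u_1+\dots+\delta_ru_r)^r$$
turns each product into $2^r$ powers of elements of $\mathcal S$. These elements are uniformly bounded on $X$ as $g$ ranges over the ball, so each power costs $r$ nodes. The total is $C$ nodes.

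Thus (4) is realized with $q+C$ second-layer nodes whose weights are continuous in $g$. This proves Theorem 3.2. ∎

## Appendix D. Proofs of Proposition 3.3 and Theorem 3.4

Both proofs use the inputs $x_i=iu$, $i\in[N]$, for a fixed $u\ne0$. On these inputs, a first-layer node computes $\sigma(wi+b)$ for two scalars $w,b$.

### D.1 Proof of Proposition 3.3

The output in $\mathbb R^{Nd_y}$ is a locally Lipschitz function of $2d_1+\sum_{l\ge2}(d_{l-1}+1)d_l$ scalars. A locally Lipschitz image of a space of smaller dimension has measure zero, which gives the first claim.

In the polynomial case, each output coordinate is a polynomial in $i$ of degree at most $r^2$. Such polynomials cannot take arbitrary values at more than $r^2+1$ points. ∎

### D.2 Proof of Theorem 3.4

Let $\kappa=2^{-1/\alpha}<1/2$. Starting from $[0,1]$, repeatedly replace each interval by its two end subintervals of relative length $\kappa$. Let $\nu$ be the probability measure on the resulting Cantor set that gives mass $2^{-n}=\kappa^{n\alpha}$ to each interval of generation $n$. Define $\sigma(z)=\nu((-\infty,z])$.

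Put $H=(1-2\kappa)^{-\alpha}\ge1$. An interval $J$ with $(1-2\kappa)\kappa^n\le|J|<(1-2\kappa)\kappa^{n-1}$, where $n\ge1$, meets at most one interval of generation $n$. Hence
$$\nu(J)\le H|J|^\alpha.\tag{5}$$
This bound is trivial when $|J|\ge1-2\kappa$. So $\sigma$ is $\alpha$-Hölder.

Fix a first-layer node with $h=|w|>0$. For $i\in[N-1]$, let $J_i$ be the closed interval between $wi+b$ and $w(i+1)+b$. The node distinguishes $x_i$ from $x_{i+1}$ exactly when $\nu(J_i)>0$. We claim that this happens for at most $6H(N+1)^\alpha$ indices.

If $h\ge1$, it happens for at most two. If $h<1$, choose $n$ with $\kappa^n\le h<\kappa^{n-1}$. When $\nu(J_i)>0$, the concentric interval of length $3h$ contains a whole interval of generation $n$, so its mass exceeds $h^\alpha/2$. These enlarged intervals lie in one interval of length $(N+1)h$, and they cover $\nu$-almost every point at most three times. By (5), their number is at most
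$$\frac{3H\big((N+1)h\big)^\alpha}{h^\alpha/2}=6H(N+1)^\alpha .$$

Now give consecutive inputs different labels. Each consecutive pair must be distinguished by some first-layer node, whatever the later layers do. Therefore
$$d_1\ge\frac{N-1}{6H(N+1)^\alpha},$$
which proves the theorem. ∎

## Appendix E. Proof of Proposition 3.5

Let $q=\lfloor Rp/(d_y+1)\rfloor$ and assume $|X|=pq$. The map (2) has a stable zero. It uses $p$ first-layer nodes and at most $Rp$ second-layer nodes.

We spread it over $R$ pairs of layers, following the layout of Yun et al. (2019). Temporarily give $1+d_y$ nodes in each hidden layer the identity activation. They carry the projected input $t$ and the partial output sums. In each pair, the first layer recomputes the $p$ features, and the second holds up to $p$ of the original second-layer nodes. A leftover hidden layer only carries the output. This network computes (2).

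Choose $b$ with $\sigma'(b)\ne0$. As in Kidger and Lyons (2020), replace each identity node by
$$z\mapsto\frac{\sigma(b+\epsilon z)-\sigma(b)}{\epsilon\,\sigma'(b)},$$
absorbing the affine parts into the adjacent layers. As $\epsilon\to0$, this function converges to the identity uniformly on bounded sets. The output therefore converges to (2) uniformly on the compact parameter set. For small $\epsilon$ the stable zero persists, and Lemma A.1(b) finishes the proof. ∎

## Appendix F. Proof of Lemma B.2

For $k=0$ or $k=|Y|$, take $w=0$ and a suitable $b$. Assume now that $0<k<|Y|$.

For $z=(w,b)$, put
$$\ell_t(z)=wt+b,\qquad n(z)=\#\{t\in Y:\ell_t(z)\in O\},\qquad T(z)=\{t\in Y:\ell_t(z)\in\partial O\}.$$
Call $z$ *regular* if $T(z)=\emptyset$. Since $\partial O$ is closed and nowhere dense, regular points are dense in the plane.

Suppose $n(z)$ never equals $k$. Let $Z_-$ and $Z_+$ be the closures of the sets of regular points with $n<k$ and $n>k$ respectively. Both are nonempty, as one sees by taking $w=0$. They cover the plane, so by connectedness they intersect.

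Choose $z_0\in Z_-\cap Z_+$ with $|T(z_0)|$ minimal, and write $T=T(z_0)$. Take an open disc $D$ around $z_0$ on which $\ell_t$ avoids $\partial O$ for every $t\notin T$. Two facts follow.

1. By minimality, $T(z)=T$ for every $z\in D\cap Z_-\cap Z_+$.
2. The points $t\notin T$ contribute a constant to $n$ on $D$. Since $D$ contains points whose counts differ by at least two, $T$ has two distinct elements $t,t'$.

Pick regular points $z_-$ and $z_+$ near $z_0$, with counts below and above $k$. The pair $(\ell_t,\ell_{t'})$ is a linear coordinate system on the plane, so there is a point $z'$ with
$$\ell_t(z')=\ell_t(z_-),\qquad \ell_{t'}(z')=\ell_{t'}(z_+).$$
If $z_\pm$ are close enough to $z_0$, the polygonal path from $z_-$ through $z'$ to $z_+$ lies in $D$. It meets both $Z_-$ and $Z_+$, so it contains a point $z\in Z_-\cap Z_+$.

On the first segment, $\ell_t$ is constant and lies outside $\partial O$. On the second, the same holds for $\ell_{t'}$. Hence $T(z)$ omits $t$ or $t'$, contradicting fact 1. ∎

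## Appendix G. Proofs of Lemmas B.4 and B.5

### G.1 Proof of Lemma B.4

Write $f_S(\omega)=\prod_{t\in S}\tau(\langle\omega,v_t\rangle)$, and suppose that $\sum_Sc_Sf_S=0$ almost everywhere.

**Case 1: the distributions $\tau,\tau',\tau'',\dots$ are linearly independent.** For each $S\ne I$, choose $\xi_S\ne0$ orthogonal to all $v_t$ with $t\in S$. Then $\partial_{\xi_S}f_S=0$. Applying all these directional derivatives to the identity gives
$$\Big(\prod_{S\ne I}\partial_{\xi_S}\Big)f_I=0 .$$

Use the linear coordinates $z_t=\langle\omega,v_t\rangle$, $t\in I$, together with one further coordinate, on which $f_I$ does not depend. The last equation becomes $\Pi(\partial_z)\,\tau^{\otimes m}=0$, where
$$\Pi(\zeta)=\prod_{S\ne I}\ \sum_{t\in I}\langle\xi_S,v_t\rangle\,\zeta_t .$$
For $t\in I\setminus S$, the vectors indexed by $S\cup\{t\}$ form a basis, so $\langle\xi_S,v_t\rangle\ne0$. Thus $\Pi$ is a nonzero polynomial.

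We have obtained a nontrivial linear relation among the tensor products $\tau^{(k_1)}\otimes\dots\otimes\tau^{(k_m)}$. Tensor products of linearly independent distributions are linearly independent, so this is a contradiction.

**Case 2: they are linearly dependent.** Then $\tau$ solves a nontrivial homogeneous linear differential equation with constant coefficients. So, almost everywhere,
$$\tau(z)=\sum_{\lambda\in\Lambda}P_\lambda(z)e^{\lambda z},$$
with $\Lambda\subset\mathbb C$ finite and nonzero polynomials $P_\lambda$. Let $\lambda_*\in\Lambda$ have maximal modulus. Since $\sigma$ is not a polynomial, $\lambda_*\ne0$.

Expand each $f_S$ into terms of the form of a polynomial times $\exp\big(\sum_{t\in S}\lambda_t\langle\omega,v_t\rangle\big)$, with $\lambda_t\in\Lambda$. Suppose a term satisfies
$$\sum_{t\in S}\lambda_tv_t=\lambda_*\sum_{t\in I}v_t .$$
Comparing first coordinates gives $\sum_{t\in S}\lambda_t=m\lambda_*$. By maximality of $|\lambda_*|$, every $\lambda_t$ equals $\lambda_*$. The hypothesis on $I$ then forces $S=I$.

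Exactly one term therefore has this exponent. Its coefficient is the nonzero polynomial $c_I\prod_{t\in I}P_{\lambda_*}(\langle\omega,v_t\rangle)$. Exponentials with distinct exponents are linearly independent over the polynomials, so this is again a contradiction. ∎

### G.2 Proof of Lemma B.5

For $\chi\in C_c^\infty(\mathbb R)$, define
$$T_{t,\chi}(z)=\int\tau(z+e_t+a_t\gamma)\,\chi(\gamma)\,d\gamma,\qquad G_\chi(\omega)=\sum_{t\in B}c_t\,T_{t,\chi}(\langle\omega,v_t\rangle).$$
Since $a_t\ne0$, a change of variables shows that these functions are smooth, with
$$T^{(k)}_{t,\chi}(z)=(-a_t)^{-k}\int\tau(z+e_t+a_t\gamma)\,\chi^{(k)}(\gamma)\,d\gamma.\tag{6}$$
The conclusion of the lemma fails exactly on the closed set $Z=\bigcap_\chi\{G_\chi=0\}$.

Suppose $Z$ has positive measure, and let $\omega_0$ be a point of Lebesgue density of $Z$. Then all derivatives of every $G_\chi$ vanish at $\omega_0$. Otherwise, the first nonzero homogeneous Taylor term would keep $G_\chi$ nonzero near $\omega_0$ on an open cone with vertex $\omega_0$, contradicting density one.

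Put $k=|B|-1$ and $\xi_0=(1,0,\dots,0)$, and choose $\xi$ so that the numbers $\langle\xi,v_t\rangle$ are distinct. For $l=0,\dots,k$,
$$0=\partial_\xi^l\partial_{\xi_0}^{k-l}G_\chi(\omega_0)=\sum_{t\in B}\langle\xi,v_t\rangle^l\,c_t\,T^{(k)}_{t,\chi}(\langle\omega_0,v_t\rangle).$$
This is an invertible Vandermonde system. For any $t$ with $c_t\ne0$, it follows that $T^{(k)}_{t,\chi}(\langle\omega_0,v_t\rangle)=0$ for every $\chi$.

By (6), this says that $\tau^{(k)}=0$ as a distribution on all of $\mathbb R$. Then $\sigma$ is a polynomial, contradicting Assumption 1. ∎
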